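\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tmin}{T^{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HG}{\textsc{Harmonic-Greedy}}
\newcommand{\up}[2]{\lceil #1\rceil_{#2}}

\title{One Frame Suffices: A Short Proof of the Approximation Guarantees
for Age-Optimal Target Wake Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Target Wake Time (TWT), a Wi-Fi station transmits in strictly
periodic service periods and sleeps between them. Wang, Sheng and Zhang
studied how to place service periods of given durations so as to minimize
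the weighted Age of Information (AoI) within energy budgets. They proved
that their scheduler \HG{} has approximation ratio $4/\ln 2$ under a
granularity assumption and, after scaling its relaxed periods by $6$,
ratio $6/\ln 2$ on all instances. We derive both guarantees from one short
argument: cut time into frames as long as the shortest wake interval, and
look at the least loaded frame. The argument also yields more. With their
packer, scaling by $4$ is enough, which gives $4/\ln 2\approx 5.77$ on all
instances. With plain first-fit packing, scaling by $2$ is enough, which
gives $2/\ln 2\approx 2.89$ on all instances; this version of the proof
involves no dyadic reservations and no counting of free blocks. Finally,
first-fit at density target $0.9$ has ratio below $1.61$ if no service
period exceeds a tenth of the shortest relaxed period.
\end{abstract}

\begin{IEEEkeywords}
Age of Information; Target Wake Time; periodic scheduling; approximation
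algorithms
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A battery-powered sensor saves energy by sleeping, and its last report
ages while it sleeps. TWT lets a Wi-Fi access point settle this conflict
in advance, by giving each station a \emph{service period} (SP) that
recurs at a fixed interval. SPs can be neither interrupted nor overlapped,
so a set of wake intervals can be unschedulable even when the total air
time suffices.

Wang, Sheng and Zhang~\cite{wsz} showed that this obstacle costs only a
constant factor in AoI. Their scheduler solves a convex relaxation, rounds
both periods and durations to a power-of-two grid, and packs by best-fit.
Their main result (Theorems~1 and~2 with Corollary~1 in~\cite{wsz}) bounds
its ratio by $4/\ln 2$ when every SP is at most a quarter of the grid
anchor, and by $6/\ln 2$ for a rescaled variant on all instances. The
proof passes through a carving lemma, a count of the free blocks of every
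size at every level, a failure bound, a packing threshold and a breakpoint
analysis of the anchor. It then treats the two constants separately.

This paper gives a shorter route. As in the proofs of~\cite{wsz}, SP
durations are fixed data. We contribute the following.
\begin{itemize}
\item \textbf{Packing by averaging} (Section~\ref{sec:theory}): when a
station is to be placed, some frame has at least the average amount of
idle time. The proof examines that frame alone and never counts blocks
across levels.
\item \textbf{The original guarantees}
(Sections~\ref{sec:algorithm}--\ref{sec:theory}): both bounds
of~\cite{wsz}, for the scheduler analyzed there, are substitutions into a
single inequality.
\item \textbf{Better constants} (Section~\ref{sec:theory}): other
substitutions give, on all instances, $4/\ln 2$ for the original packer at
scale $4$ and $2/\ln 2$ for first-fit at scale $2$. First-fit is also the
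easier case of the proof.
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{AoI and TWT.} The model, the relaxation and its lower bound, the
anchor rule, the safeguard and both packers come from~\cite{wsz}. That
paper uses first-fit in its experiments and proves no guarantee for it. We
know of no other proof of its approximation theorems.

\textbf{Periodic scheduling.} Viewing a harmonic schedule as a sequence of
bins, each as long as the shortest period, is standard; see Eisenbrand et
al.~\cite{eisenbrand}, who analyze first-fit for machine minimization, and
Hanen et al.~\cite{hanen20,hanen26}. Closest to our argument is the work
of Brakerski, Nisgav and Patt-Shamir~\cite{brakerski} on perfectly
periodic schedules. They balance jobs with power-of-two periods over bins
and lose an additive term, the longest job divided by the shortest period.
An additive longest-job term also appears in~\cite[Sec.~3.5]{hanen20}, and
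the underlying comparison of least load with mean load is
Graham's~\cite{graham}. We claim no novelty for this principle. Our point
is that the relaxation of~\cite{wsz} already bounds the additive term, and
that the principle applies to the packer of~\cite{wsz} as well.

\textbf{Dyadic allocation and rounding.} That best-fit keeps free dyadic
blocks at distinct sizes is the usual proof of the Kraft--Chaitin lemma,
ascribed to Pippenger~\cite{chaitin,shen}. The same observation starts the
count invariant of~\cite{wsz}. We use it inside one frame, and only for
the original packer. Optimizing the base of a power-of-two grid goes back
to Roundy~\cite{roundy}, and randomizing it to Teo and
Bertsimas~\cite{teo}. Our rounding lemma takes the same average
as~\cite{wsz}, but replaces the breakpoint analysis by one rescaling. None
of these results is used as a black box.

\section{System Model}
\label{sec:model}

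There are $N$ stations, and station $i$ has an SP duration $d_i>0$. Put
$\dmax=\max_i d_i$. A schedule assigns each station a wake interval, or
period, $T_i$ and an offset $\phi_i\ge0$. The SPs of station $i$ are
\[
[\phi_i+kT_i,\ \phi_i+kT_i+d_i),\qquad k=0,1,\dots
\]

\textbf{Energy.} A duty budget $\rho_i\in(0,1]$ imposes the floor
$T_i\ge\tmin_i:=d_i/\rho_i$. A schedule is \emph{feasible} if it respects
the floors and its SPs are pairwise disjoint.

\textbf{Objective.} Given coefficients $a_i>0$, the \emph{cost} and the
\emph{density} of a period vector are
\[
J(T)=\sum_i a_iT_i,\qquad U(T)=\sum_i d_i/T_i .
\]
Let $\OPT$ be the infimum of $J$ over feasible schedules. In the model
of~\cite{wsz}, with weights $w_i$ and success probabilities $p_i$, the
weighted AoI is $J$ plus a nonnegative constant. Here
$a_i=w_i(1/p_i-1/2)$ for average AoI and $a_i=w_i/p_i$ for peak AoI. A
ratio proved for $J$ therefore holds for both metrics.

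\textbf{Scope.} We follow the proofs of~\cite{wsz} in taking $d_i$ and
$a_i$ as given and the relaxation as solved exactly. The pseudocode
of~\cite{wsz} also has a step that lengthens SPs after rounding. Those
proofs do not treat it, and we discuss it only in the appendix.

\section{The Relaxed Problem}
\label{sec:problem}

For a density target $\rho\in(0,1]$, let $X(\rho)$ solve
\begin{equation}
\min\big\{J(x):\ U(x)\le\rho,\ \ x_i\ge\max(\tmin_i,\dmax)\big\}.
\label{eq:relax}
\end{equation}
The appendix recalls its closed form, which the analysis does not need.
Write $T^*=X(1)$ and $J^*=J(T^*)$.

\begin{lemma}[lower bound]
\label{lem:lower}
$J^*\le\OPT$ and $J(X(\rho))\le J^*/\rho$.
\end{lemma}

\begin{proof}
The SPs of a feasible schedule fill a long-run fraction $U(T)$ of the
time, so $U(T)\le1$. We have $T_i\ge\tmin_i\ge d_i$. For $k\ne i$, some SP
of $k$ lies between two consecutive SPs of $i$, so $T_i\ge d_k$. Thus $T$
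is admissible in \eqref{eq:relax} for target $1$. The second claim holds
because $T^*/\rho$ is admissible for target $\rho$.
\end{proof}

\begin{example}[running]
\label{ex:run}
Take $d=(1,3,3)$, floors $(3,6,18)$ and $a=(6,3,1)$. The floors have
density $1$, so $T^*=(3,6,18)$ and $J^*=54$. These periods cannot be
scheduled, since station~1 leaves gaps of length only $2$.
\end{example}

\section{The Scheduler}
\label{sec:algorithm}

Let $\up{y}{t}$ be the least point of the grid
$\{t2^j:j\in\mathbb Z\}$ that is at least $y$. Algorithm~\ref{alg:hg}
restates \HG{} with its target periods $x$ as an input. The two variants
analyzed in~\cite{wsz} take $x=X(1/4)$ and $x=6T^*$, both with the packer
SF-BF defined below.

\begin{algorithm}[t]
\caption{\HG{}~\cite{wsz}, from target periods}
\label{alg:hg}
\begin{algorithmic}[1]
\Require targets $x_i\ge\tmin_i$, indexed so that $x_1\le\dots\le x_N$;
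a packer
\State \emph{anchor:} among the $t\in(x_1/2,x_1]$ whose grid contains some
$x_k$, let $t_0$ minimize $\sum_i a_i\up{x_i}{t}$
\State \emph{round:} $T_i\gets\up{x_i}{t_0}$
\State \emph{pack:} place stations $1,\dots,N$ in this order
\State \emph{safeguard:} if packing fails, or if the common period
$\max(\max_i\tmin_i,\sum_i d_i)$ costs less, use that period with
consecutive SPs
\end{algorithmic}
\end{algorithm}

After line~2, each period divides the next, and $T_1\in\{t_0,2t_0\}$. In
line~3, station $i$ claims an idle interval of length $\ell_i\ge d_i$
inside $[0,T_i)$, together with its translates by multiples of $T_i$. Its
SPs start where these intervals start. The packer determines the length
and the position.

\textbf{First-fit.} Put $\ell_i=d_i$ and take the earliest idle interval
of that length.

\textbf{Small-first best-fit (SF-BF).} Let the \emph{reservation} $\ell_i$
be the least number $t_0/2^m\ge d_i$ with $m\in\{0,1,\dots\}$. If
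$d_i\le t_0$, it exists and $\ell_i<2d_i$. Initially, time is tiled by
free \emph{blocks} of size $t_0$. Station $i$ takes the left end of a
smallest free block in $[0,T_i)$ of size $b\ge\ell_i$. The rest of that
block becomes free blocks of sizes $\ell_i,2\ell_i,\dots,b/2$ (none if
$b=\ell_i$), and the same happens in every translate.

\begin{example}[continued]
For $x=2T^*=(6,12,36)$ the candidate anchors are $6$ and $4.5$. They give
periods $(6,12,48)$ at cost $120$ and $(9,18,36)$ at cost $144$, so
$t_0=6$. The common period $18$ would cost $180$.
\end{example}

\section{Approximation Guarantees}
\label{sec:theory}

We need one lemma for feasibility and one for cost. A \emph{frame} is an
interval $[mT_1,(m+1)T_1)$ with $m\in\{0,1,\dots\}$.

\begin{lemma}[one frame suffices]
\label{lem:pack}
Either packer places all stations if
\begin{equation}
\sum_k\frac{\ell_k}{T_k}+\frac{\max_k\ell_k}{T_1}\le1 .
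\label{eq:pack}
\end{equation}
\end{lemma}

\begin{proof}
Station~1 fits on the empty time axis. When station $i>1$ is reached, the
pattern built so far repeats with period $T_i$. By \eqref{eq:pack}, it
leaves at least a fraction $\ell_i/T_1$ of $[0,T_i)$ idle. This interval
is a union of frames, so \emph{one of its frames has idle time at least
$\ell_i$}. We check that the packer can use that frame. The translates are
then idle by periodicity.

\emph{First-fit.} The occupied part of every frame is a nonempty prefix.
Indeed, station~1 starts at $0$, and every later station starts at the
left end of an idle suffix and ends within it. So the idle time of our
frame is a single interval, and station $i$ fits.

\emph{SF-BF.} The free blocks of every frame have distinct sizes. Indeed,
after station~1 the sizes are $\ell_1,2\ell_1,\dots,T_1/2$. A later
station $k$ changes at most one block per frame, replacing its size $b$ by
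$\ell_k,2\ell_k,\dots,b/2$, and none of these sizes was present, by the
minimality of $b$. So in our frame the finitely many free blocks shorter
than $\ell_i$ total less than $\ell_i/2+\ell_i/4+\dots=\ell_i$. Hence it
has a free block of size at least $\ell_i$.
\end{proof}

\begin{lemma}[rounding]
\label{lem:round}
The periods of line~2 satisfy $J(T)\le J(x)/\ln2$.
\end{lemma}

\begin{proof}
Let $f(t)=\sum_i a_i\up{x_i}{t}$. Doubling $t$ changes neither the grid
nor the measure $dt/t$, and $\up{y}{t}=t$ for $y\le t<2y$. Hence
\[
\int_1^2 f(t)\,\frac{dt}{t}
=\sum_i a_i\int_{x_i}^{2x_i}t\,\frac{dt}{t}=J(x),
\]
so $f(t)\le J(x)/\ln2$ for some $t$. Now shrink this grid by the factor
$r=\max_i x_i/\up{x_i}{t}\le1$. We have $r\up{x_i}{t}\ge x_i$ for all $i$,
with equality for some $i$. So the shrunken grid is a candidate in line~1,
and its cost is at most $rf(t)\le f(t)$.
\end{proof}

For targets $x$ with smallest entry $x_1$, define
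\[
\sigma(x)=U(x)+\dmax/x_1 .
\]

\begin{theorem}
\label{thm:main}
Suppose that $\sigma(x)\le1$ and the packer is first-fit, or that
$\sigma(x)\le1/2$ and the packer is SF-BF. Then Algorithm~\ref{alg:hg}
returns a feasible schedule of cost at most $J(x)/\ln2$.
\end{theorem}

\begin{proof}
Since $T_i\ge x_i$, the floors hold and $\sigma(T)\le\sigma(x)$. For
first-fit, the left side of \eqref{eq:pack} is $\sigma(T)$. For SF-BF, the
reservations exist because $\dmax\le x_1/2<t_0$, and the left side is at
most $2\sigma(T)$. Now apply Lemmas~\ref{lem:pack} and~\ref{lem:round}.
The safeguard can only substitute a cheaper feasible schedule.
\end{proof}

\begin{corollary}[approximation ratios]
\label{cor:ratios}
Algorithm~\ref{alg:hg} returns a feasible schedule of cost at most
$\alpha\cdot\OPT$ in each of these cases.
\begin{enumerate}
\item[(a)] SF-BF with $x=X(1/4)$, if $\dmax\le t_0/4$:
$\alpha=4/\ln2$.
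\item[(b)] SF-BF with $x=sT^*$ and $s\ge4$, on every instance:
$\alpha=s/\ln2$.
\item[(c)] First-fit with $x=2T^*$, on every instance: $\alpha=2/\ln2$.
\item[(d)] First-fit with $x=X(\rho)$, if $\dmax\le(1-\rho)x_1$:
$\alpha=1/(\rho\ln2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $t_0\le x_1$ gives $\sigma(x)\le\frac14+\frac14$. In (b) and (c),
the constraints of \eqref{eq:relax} give $\sigma(T^*)\le1+1$, so
$\sigma(sT^*)\le2/s$. In (d), $\sigma(x)\le\rho+(1-\rho)$. Thus
Theorem~\ref{thm:main} applies, and Lemma~\ref{lem:lower} bounds $J(x)$.
\end{proof}

Case~(a) is the guarantee of Theorem~1 and Corollary~1 of~\cite{wsz}.
Case~(b) with $s=6$ is the guarantee of Theorem~2 there. The weaker
constants $8$ and $12$ of those theorems need no anchor optimization: for
any $t_0\in(x_1/2,x_1]$, use $T_i<2x_i$ in place of
Lemma~\ref{lem:round}. Case~(d) with $\rho=0.9$ covers the density target
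and packer used in the experiments of~\cite{wsz}. It gives a ratio below
$1.61$, for fixed durations with $\dmax\le x_1/10$.

\begin{remark}[the shortest route]
Even Lemma~\ref{lem:round} is unnecessary if one only wants a scheduler
that beats both constants of~\cite{wsz}. Double $T^*$, round up on any
power-of-two grid, and run first-fit. Some frame is always at least half
idle, its idle time is in one piece, and no SP is longer than half a
frame. The cost is at most $4J^*$, and $4<4/\ln2$.
\end{remark}

\begin{remark}[the scale]
The accounting of~\cite{wsz} measures reservations against the anchor,
which is only known to exceed $s\dmax/2$. It therefore requires
$2\le(s/2)(1-2/s)$, that is, $s\ge6$. A frame has length at least
$s\dmax$, and the requirement becomes $s\ge4$.

No scheduler can guarantee cost $\alpha J^*$ with $\alpha<2$. Take
$d=(1,1)$, floors $(1,1)$ and $a=(1,\varepsilon^2)$. The vector
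$(1+\varepsilon,1+1/\varepsilon)$ has density $1$, so
$J^*\le(1+\varepsilon)^2$. Yet every feasible schedule has
$T_1\ge d_1+d_2=2$, so $\OPT\ge2$.
\end{remark}

\begin{example}[concluded]
With $T=(6,12,48)$, frames have length $6$. First-fit gives stations~1
and~2 the offsets $0$ and $1$, after which the frames alternate between
$2$ and $5$ units of idle time. Station~3 skips the first frame and takes
offset $7$ in the second. The cost is $120\approx2.22\,J^*$, within the
bound of case~(c).
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The guarantees of \HG{} depend on one quantity: the density plus the ratio
of the longest SP to the shortest period. The relaxation bounds it by $2$.
First-fit succeeds when it is at most $1$, and SF-BF when it is at most
$1/2$. Rounding the periods costs a further factor of at most $1/\ln2$.

We leave two questions. \emph{The relaxation gap}: the supremum of
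$\OPT/J^*$ lies between $2$ and $2/\ln2$, and we have not determined it.
\emph{Variable durations}: our comparison, like that of~\cite{wsz}, is
with schedules that use the given $d_i$, and it says nothing about an
optimum that also chooses them.

\appendix[Correspondence with the original pseudocode]

\textbf{Water-filling.} The pseudocode of~\cite{wsz} computes
\[
x_i=\max\big(\tmin_i,\ \dmax,\ \sqrt{\lambda d_i/a_i}\big)
\]
with the least $\lambda\ge0$ for which $U(x)\le\rho$. This vector solves
\eqref{eq:relax}. The density is continuous in $\lambda$ and tends to $0$,
so that $\lambda$ exists and $\lambda U(x)=\lambda\rho$. Each $x_i$
minimizes $a_iy+\lambda d_i/y$ over $y\ge\max(\tmin_i,\dmax)$. Hence every
admissible $z$ satisfies
\[
J(x)+\lambda\rho\le J(z)+\lambda U(z)\le J(z)+\lambda\rho .
\]

\textbf{Re-expansion.} Before packing, that pseudocode may lengthen SPs to
use the slack created by rounding. We read this as choosing durations
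$\tilde d_i\le d_iT_i/x_i$. In cases~(a) and~(b) of
Corollary~\ref{cor:ratios}, the same periods then remain feasible. The
budgets hold because $\tilde d_i/T_i\le d_i/x_i\le\rho_i$. Both cases have
$U(x)\le1/4$ and $\dmax\le x_1/4$, so $\sum_i\tilde d_i/T_i\le1/4$ and
$\tilde d_i<2d_i\le T_1/2$. Since $T_1/2\in\{t_0/2,t_0\}$ is itself a
reservation size, the new reservations satisfy $\ell_i\le T_1/2$. They
also satisfy $\sum_i\ell_i/T_i\le1/2$, so \eqref{eq:pack} holds and
Lemma~\ref{lem:pack} applies. We make no claim about re-expansion in
cases~(c) and~(d).

\end{document}
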